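# The Approximation Limit of Response Time Bounds for DAG Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how tight an efficiently computable response time bound for a DAG (directed acyclic graph) task can be. The setting is work-conserving scheduling on $m$ identical cores, with $m$ part of the input. The worst-case response time lies between the trivial lower bound $\max\{len, vol/m\}$ and Graham's bound. For every $\varepsilon>0$, we prove that it is NP-hard to tell whether it is within a factor $1-\varepsilon$ of Graham's bound for all $m$, or within a factor $1+\varepsilon$ of the trivial bound for all $m$. This holds even when every vertex has unit worst-case execution time. Hence, unless P = NP, Graham's bound has the best constant approximation ratio among polynomial-time bounds, both without core augmentation and under every constant augmentation. Under the same assumption, federated core allocation has the best ratio, up to rounding, for every fixed relative deadline slack. Without guaranteed slack, the least sufficient number of cores is NP-hard to approximate within $|V|^{1/3-\varepsilon}$.

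## I. Introduction

Parallel real-time software is commonly modeled as a DAG task running on a multi-core platform. Certifying such a task requires an upper bound on its worst-case response time (WCRT), taken over all decisions of a work-conserving scheduler and all admissible execution times. Any pessimism in this bound is paid for with additional cores.

The classic bound of Graham [1] uses only the volume of the task and the length of its longest path. Multi-path bounds [2]–[4] use several disjoint paths. The strongest of them is due to He, Guan, Zhao and Lv [5], who select the paths optimally through a minimum-cost flow. Their bound dominates Graham's, and on many random tasks it is close to the lower bound $\max\{len(G),vol(G)/m\}$. This suggests that a sufficiently refined analysis of the graph might always come close to the exact WCRT, or at least close a fixed part of the gap left by Graham's bound.

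This paper shows that neither is possible in polynomial time unless P = NP. For every $\varepsilon>0$, it is NP-hard to distinguish the following two kinds of tasks.

- **Slow tasks.** On every number of cores, some list schedule takes at least $1-\varepsilon$ times Graham's bound.
- **Fast tasks.** On every number of cores, every work-conserving schedule takes at most $1+\varepsilon$ times the trivial lower bound.

Both statements concern all core counts at once, so giving the analysis extra cores does not remove the difficulty. The hard tasks are built from the objects of multi-path analysis: a family of disjoint long paths, with short paths attached to them. What is hard to predict is the effect of the offsets between the long paths.

The contributions are as follows. In each of them, the number of cores is not a fixed constant.

- Slow and fast tasks are NP-hard to distinguish, even with unit worst-case execution times (Sections IV and V).
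- With $\kappa$ times as many cores, Graham's bound has ratio $1+1/\kappa$. No polynomial-time bound has a smaller constant ratio unless P = NP. No bound given by a short witness, such as a list of paths, has one unless NP = coNP (Section VI-A).
- For deadlines at least $\lambda>1$ times the longest path, the approximation threshold of core allocation is $\lambda/(\lambda-1)$, up to rounding. For general deadlines, approximation within $|V|^{1/3-\varepsilon}$ is NP-hard (Section VI-B).
- Approximation within $2-\varepsilon$ remains NP-hard for a given vertex priority order, if vertices may finish early or the task has conditional branches (Section VI-C).

## II. Related Work

Graham [1] bounded the response time of every work-conserving schedule. He et al. [2] introduced the use of several long paths in the same setting. Later bounds use the degree of parallelism [3] or vertex-level priorities [4], and the bound of [5] dominates all of these. Sun et al. [6] raised the question of the distance between known bounds and the exact WCRT, and computed the latter for small tasks with an SMT solver. Federated scheduling [7] turns Graham's bound into a rule for allocating cores.

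The closest hardness results known to us are those of Marchetti-Spaccamela et al. [8]. They study the worst-case makespan of a conditional DAG [9] under a given priority order. They prove hardness of exact computation and of approximation within small constants ($7/5$ without preemption), while a factor of 2 is achievable. Our main theorem needs no conditional branches. It also raises their hardness factor to the optimal $2-\varepsilon$.

Finding the *shortest* schedule is a different problem. For it, Lenstra and Rinnooy Kan [10] proved hardness below $4/3$, and Svensson [11] proved hardness below 2 under a variant of the Unique Games Conjecture. Those results separate tasks with one good schedule from tasks with none. Here we must separate tasks with one bad schedule from tasks with none.

Three general ideas are borrowed. Theorem 1 has the form of an approximation resistance result in the sense of Håstad [12]. The random label sets in Lemma 1 follow the style of reductions to set cover [13]. Lemma 5 uses the standard convexity argument that a density is nearly constant at most scales, known as quantitative differentiation [14].

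## III. System Model

### A. Task Model

A task is a DAG $G=(V,E)$ in which each vertex $v$ has a worst-case execution time (WCET) $c(v)$. An edge $(u,v)$ prevents $v$ from starting before $u$ finishes. The *volume* $vol(G)$ is the sum of all WCETs, and $len(G)$ is the largest sum of WCETs along a path. In a *unit DAG*, every WCET is 1. We omit the customary dummy source and sink of zero WCET, which affect none of our arguments.

### B. Scheduling Model

The task runs on $m$ identical cores from time 0. An unfinished vertex is *eligible* once its predecessors have finished. In an *execution sequence*, each vertex $v$ runs for a total time in $[0,c(v)]$, on one core at a time, with finitely many preemptions. We take all execution intervals to be half-open, of the form $[s,t)$.

A time is *busy* if all cores are occupied, and *idle* otherwise. Every execution sequence is required to be *work-conserving*: at an idle time, all eligible vertices run. Its *response time* is the time at which the last vertex finishes.

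The WCRT $R(G,m)$ is the supremum of the response time over all execution sequences. Let $R^{\mathrm{list}}(G,m)$ be the maximum over non-preemptive list schedules in which every vertex runs for exactly its WCET. Define

$$
LB(G,m)=\max\Big\{len(G),\frac{vol(G)}m\Big\},\qquad GB(G,m)=len(G)+\frac{vol(G)-len(G)}m .
$$

By [1],

$$
LB(G,m)\le R^{\mathrm{list}}(G,m)\le R(G,m)\le GB(G,m). \tag{1}
$$

**Example 1.** Let the unit DAG $G$ consist of a two-vertex path and two isolated vertices, and let $m=2$. Then $LB=2$ and $GB=3$. Running the isolated vertices first takes time 3, so $R(G,2)=3$.

Two cases are *NP-hard to distinguish* if a polynomial-time reduction maps satisfiable formulas to the first and unsatisfiable formulas to the second. We write $z^+=\max\{z,0\}$.

## IV. The Reduction

Section IV-A introduces the problem from which we reduce. Section IV-B encodes it in the offsets between long paths, and Section IV-C fixes the parameters.

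### A. The Problem

**Definition 1 (Hit-and-Miss).** An instance $I$ has a ground set $\{1,\dots,K\}$ and a list of $C$ constraints. Constraint $\alpha$ is a pair $(H_\alpha,M_\alpha)$ of disjoint subsets. A set $S$ *satisfies* it if $S\cap H_\alpha\ne\varnothing$ and $S\cap M_\alpha=\varnothing$. The value $val(I)$ is the largest fraction of constraints satisfied by one set.

**Example 2.** Given a graph on $n$ vertices, create for each vertex $i$ a constraint in which $H_i=\{i\}$ and $M_i$ is the set of neighbors of $i$. The satisfied constraints always form an independent set, and an independent set $S$ satisfies $|S|$ constraints. So $n\cdot val(I)$ is the independence number.

We use the hardness of Label Cover. An instance is a bipartite graph with a map $\pi_{uw}:\Sigma\to\Sigma'$ on each edge $(u,w)$. A labeling satisfies the edge if $\pi_{uw}$ sends the label of $u$ to the label of $w$. By the PCP theorem and parallel repetition [15], [16], for every $\eta>0$ there are fixed alphabets $\Sigma,\Sigma'$ for which the following cases are NP-hard to distinguish: some labeling satisfies all edges; no labeling satisfies more than a fraction $\eta$.

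**Lemma 1.** *Let $1/\delta\ge3$ be a fixed integer. It is NP-hard to distinguish $val(I)\ge1-\delta$ from $val(I)\le\delta$.*

*Proof.* Take a Label Cover instance with $\eta=\delta^2$. The ground set consists of the pairs $(u,a)$, where $u$ is a left vertex and $a\in\Sigma$. For each edge $(u,w)$ and each map $f:\Sigma'\to\{1,\dots,1/\delta\}$, create the constraint

$$
M=\{(u',a): (u',w)\text{ is an edge and } f(\pi_{u'w}(a))=1\},\qquad H=(\{u\}\times\Sigma)\setminus M .
$$

For a set $S$, let $S_u=\{a:(u,a)\in S\}$, and let $Y_w$ be the union of $\pi_{u'w}(S_{u'})$ over the neighbors $u'$ of $w$. Among the constraints of edge $(u,w)$, the set $S$ satisfies none if $S_u=\varnothing$, and a fraction $(1-\delta)^{|Y_w|}$ otherwise.

If a labeling satisfies all edges, let $S$ consist of the left vertices paired with their labels. Then $|Y_w|=1$ on every edge, so $val(I)\ge1-\delta$.

Conversely, given any $S$, draw independent uniform labels from the nonempty sets $S_u$ and $Y_w$. An edge with $S_u\neq\varnothing$ is satisfied with probability $1/|Y_w|\ge\delta(1-\delta)^{|Y_w|}$. Thus some labeling satisfies a fraction at least $\delta\cdot val(I)$ of the edges. In the second case of Label Cover, this gives $val(I)\le\delta$. ∎

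### B. The Construction

**Definition 2 (Rails and Tails).** Fix an instance $I$, a positive integer $h$ and a positive multiple $N$ of $h$. For each element $i$, *rail* $i$ is a path $v_{i,1},\dots,v_{i,N+h}$ of unit vertices. For a constraint $\alpha$ and $1\le k\le N$, a *tail at $(\alpha,k)$* is a new path of unit vertices. Its first vertex has one predecessor on each rail $i$, namely

$$
v_{i,k+h}\ \text{ if } i\in M_\alpha,\qquad v_{i,h\lceil k/h\rceil}\ \text{ if } i\in H_\alpha,\qquad v_{i,k}\ \text{ otherwise.}
$$

Our tasks consist of rails, tails and possibly isolated vertices, with no further edges. A tail is *released* when its predecessors have finished, and is then *pending* until it finishes.

A *progress vector* $p$ lists the number $p_i$ of finished vertices on each rail. Put

$$
u_\alpha(p)=\min_i\big(p_i-h\cdot\mathbf 1[i\in M_\alpha]\big),\qquad g_\alpha(p)=\min_{i\in H_\alpha}h\lfloor p_i/h\rfloor ,
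$$

where an empty minimum is $+\infty$. The tails at $(\alpha,k)$ are released exactly when $k\le n_\alpha(p)$, where

$$
n_\alpha(p)=\big(\min\{N,u_\alpha(p),g_\alpha(p)\}\big)^+ .
$$

Let $P(p)=\frac1C\sum_\alpha n_\alpha(p)$. This function is nondecreasing and takes values in $[0,N]$.

**Example 3.** Let $K=2$, $h=3$, $H_\alpha=\{1\}$ and $M_\alpha=\{2\}$, and suppose $3\le p_1\le N$. If the rails are level, then $n_\alpha=p_1-3$, so one position is released per step. If rail 2 leads by 3, then $n_\alpha=3\lfloor p_1/3\rfloor$, so positions are released in batches of three.

The next lemma shows that, when $val(I)$ is small, no choice of offsets produces much batching.

**Lemma 2.** *Suppose $val(I)\le\delta$ and $z\ge0$. Let $p\le p'$ be progress vectors with $\min_i p_i\ge h$ and $\min_i p'_i<N$. If $p'_i\ge p_i+z$ whenever $p'_i<N+h$, then $P(p')-P(p)\ge(1-\delta)z$.*

*Proof.* Let $k=\min_i\lfloor p'_i/h\rfloor$, and let $S$ be the set of rails attaining this minimum.

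Suppose $g_\alpha(p')<u_\alpha(p')$. Since $u_\alpha(p')\le\min_i p_i'<h(k+1)$, we have $g_\alpha(p')=hk$, so $S$ meets $H_\alpha$. Every $i\in M_\alpha$ has $p'_i-h\ge u_\alpha(p')>hk$, so $S$ misses $M_\alpha$. Thus $S$ satisfies $\alpha$. This can happen for at most a fraction $\delta$ of the constraints.

For any other constraint, $0\le u_\alpha(p)\le u_\alpha(p')<N$ gives $n_\alpha(p')=u_\alpha(p')$ and $n_\alpha(p)\le u_\alpha(p)$. A rail $i$ attaining $u_\alpha(p')$ has $p'_i<N+h$. Hence $n_\alpha(p')-n_\alpha(p)\ge p'_i-p_i\ge z$. No $n_\alpha$ decreases, so averaging proves the lemma. ∎

When $val(I)$ is large, the scheduler can use the batches to keep the rails off the cores.

**Lemma 3.** *Suppose the tails at each $(\alpha,k)$ have total volume $\mu/C$, each tail has length at most $\ell$, $N\ell\le h^2$ and $m\ge K$. Let $S$ satisfy a fraction $\beta>0$ of the constraints. Consider a state with no partly executed vertex, in which the rails in $S$ have progress 0 and all other rails have progress $h$. From this state, a work-conserving schedule with unit execution times takes at least $N+\beta\mu N/m$ further time.*

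*Proof.* Use unit steps of two kinds. If at least $m$ tails are pending, run $m$ of them; call this a *stall*. Otherwise run every unfinished rail and fill the other cores, as far as possible, with eligible vertices; call this an *advance*. This schedule is work-conserving. It contains at least $N+h$ advances, because $S\ne\varnothing$.

After $a\le N$ advances, the rails in $S$ have progress $a$ and the others have progress $a+h$. Every satisfied constraint then has $n_\alpha=h\lfloor a/h\rfloor$. Therefore each of the advances numbered $h,2h,\dots,N$ releases tails of total volume at least $\beta\mu h$.

The next advance starts only when fewer than $m$ tails are pending, and these have remaining volume less than $m\ell$. So at least $\beta\mu h/m-\ell$ stalls come first. The total time is at least

$$
N+h+\frac Nh\Big(\frac{\beta\mu h}m-\ell\Big)\ge N+\frac{\beta\mu N}m . \qquad ∎
$$

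### C. The Parameters

Smooth release alone does not make a task fast. If all tails had unit length and $m$ were close to $\mu$, the work released by one advance could fill all cores for the next step. We prevent this by dividing the tail volume equally among many widely separated lengths.

Fix an integer $r\ge22$ and use the parameters in Table I.

**Table I. Parameters of the reduction**

| Notation | Description |
|---|---|
| $\delta=r^{-2}$ | error in Lemma 1 |
| $d=r^6$ | number of tail classes |
| $b=rd^2$ | separation between scales |
| $\ell_j=b^{2j}$, $1\le j\le d$ | length of a tail of class $j$ |
| $q_j=b^{2j+1}$, $0\le j\le d$ | time scales used in the analysis |
| $h=q_d$, $N=bh$ | parameters of Definition 2 |
| $\omega=CKh$, $\mu=d\omega$ | volume per position of one class, and of all classes |

The task $G_I$ consists of:

1. the $K$ rails;
2. $Kh/\ell_j$ tails of length $\ell_j$ at each $(\alpha,k)$, for each class $j$;
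3. $r\mu h$ isolated unit vertices, called *starters*.

For fixed $r$, this task is built in polynomial time. It meets the conditions of Lemma 3 on tails with $\ell=\ell_d$. The tails have total volume $\mu N$. The rails and starters have total volume

$$
K(N+h)+r\mu h\le(2+rd)\,\omega N/b\le\omega N. \tag{2}
$$

A path has length at most $N+h+\ell_d$. Consequently,

$$
N\le len(G_I)\le(1+1/r)N,\qquad \mu N\le vol(G_I)\le(1+1/r)\mu N. \tag{3}
$$

## V. The Hardness of Response Time Analysis

The main work of this section is to show that $G_I$ is fast when $val(I)\le\delta$. Until the end of Lemma 8, assume $val(I)\le\delta$ and $\mu/r\le m\le r\mu$, and fix an execution sequence of $G_I$.

### A. The Blocks

We regard each tail as one preemptible vertex, and we may assume that it runs for its full length. To arrange this, keep the given execution unchanged and greedily run the missing work of early-finishing tails on unused cores. Nothing depends on a tail, so release times do not change. The result is work-conserving, and its response time $R$ is no smaller. We may also assume $R\ge N$, since otherwise $R\le LB(G_I,m)$.

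We measure numbers of cores and tails in units of $\omega$. Put $x=m/\omega$, so that $d/r\le x\le rd$. At time $t$, let $\omega a_j(t)$ tails of class $j$ be pending, and let $\omega w_j(t)$ of them be running. Let $\omega w_0(t)$ cores be running rails or starters. For $0\le j\le d$, define

$$
A_j=\sum_{j'>j}a_{j'},\qquad W_j=\sum_{j'>j}w_{j'} .
$$

Always $W_j\le A_j$, with equality at idle times.

Let $p(t)$ count the rail vertices finished strictly before $t$. For $J=[s,t)$, write $P(J)=P(p(t))-P(p(s))$. Exactly $\omega P(J)/\ell_j$ tails of class $j$ are released during $J$.

**Definition 3 (Blocks).** For $0\le j\le d$, cut $[0,R)$ at the multiples of $q_j$, with one exception. If a multiple lies in the interior of a maximal busy interval, cut at the two endpoints of that interval instead. The resulting intervals are the *$j$-blocks*. A block is *busy* if all its times are busy, and *ordinary* otherwise.

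**Lemma 4.** *The blocks have the following properties.*

*(i) For $j\ge1$, each $j$-block is a union of $(j-1)$-blocks, and a busy $j$-block is itself a $(j-1)$-block.*

*(ii) There are at most $3R/q_j$ $j$-blocks, and each ordinary one has length at most $q_j$.*

*(iii) For $j\ge1$ and every $j$-block $J$, we have $\int_Jw_j\le P(J)+x\ell_j$.*

*Proof.* The cuts are nested because $q_{j-1}$ divides $q_j$. No cut is interior to a busy interval. This proves (i).

There are at most $2R/q_j+1\le3R/q_j$ blocks. A block with a multiple of $q_j$ in its interior is a maximal busy interval. This proves (ii).

The left endpoint of a block is 0, an idle time, or immediately preceded by idle times. So fewer than $m$ tails released before the block remain unfinished at its start. The class-$j$ work in the block is therefore at most $m\ell_j+\omega P(J)$, which proves (iii). ∎

Write $\|f\|=\int_0^R|f|$. Let $\mathsf E_jf$ be the function that equals, on each $j$-block, the average of $f$ over that block. We use three further functions that are constant on each $j$-block $J$:

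- $\sigma_j=P(J)/|J|$, the release rate;
- $y_j=\min\{1,\sigma_j\}$ if $J$ is ordinary, and $y_j=0$ if it is busy;
- $o_j=\sup_JA_j-\inf_JA_j$ if $J$ is ordinary, and $o_j=0$ if it is busy.

Note that $\|\sigma_j\|\le N$ and, for $j\ge1$, that $\mathsf E_j\sigma_{j-1}=\sigma_j$. For $j\ge1$, also put

$$
e_j=(y_{j-1}-\mathsf E_{j-1}a_j)^+ .
$$

A steady release rate $\sigma$ keeps at least $\omega\sigma$ tails of each class pending. The function $e_j$ measures the failure of this estimate for class $j$. The next lemma shows that the total failure over the $d$ classes is only $O(\sqrt d\,R)$.

**Lemma 5.** *We have $\|o_j\|\le4R/b$ for every $j$, and*

$$
\sum_{j=1}^d\|e_j\|\le\big(2\sqrt d+2+5d/b\big)R .
$$

*Proof.* We have $o_d=0$. For $j<d$, each tail of a class above $j$ changes $A_j$ twice, by $1/\omega$ each time. So the total variation of $A_j$ is at most $2N\sum_{j'>j}1/\ell_{j'}\le4R/\ell_{j+1}$. Ordinary blocks have length at most $q_j=\ell_{j+1}/b$, which gives the first claim.

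For the second claim, define the moving average $F_jf(t)=\ell_j^{-1}\int_{t-\ell_j}^tf$, with $f=0$ at negative times. It satisfies $\|F_jf\|\le\|f\|$.

Every class-$j$ tail released in $(t-\ell_j,t]$ is pending at $t$. So a $(j-1)$-block $J$ contained in this window contributes $P(J)\ge\int_Jy_{j-1}$ to $\ell_ja_j(t)$. At most two other $(j-1)$-blocks meet the window, and each has $\int_J y_{j-1}\le q_{j-1}=\ell_j/b$. Hence

$$
a_j\ge F_jy_{j-1}-2/b .
$$

Moreover, $F_jy_j=y_j$ except during the first $\ell_j$ time units of each $j$-block. By Lemma 4(ii), $\|y_j-F_jy_j\|\le3R/b$. Convexity of $z\mapsto z^+$ and the triangle inequality now give

$$
\|e_j\|\le\|(y_{j-1}-a_j)^+\|\le\|y_{j-1}-F_jy_{j-1}\|+\frac{2R}b\le2\|y_{j-1}-y_j\|+\frac{5R}b. \tag{4}
$$

It remains to sum the differences $\|y_{j-1}-y_j\|$. Write $\hat u=\min\{1,u\}$ and $\psi(u)=(1-\hat u)^2$. For $u,v\ge0$,

$$
\psi(v)=\psi(u)-2(1-\hat u)(\hat v-\hat u)+(\hat v-\hat u)^2\ge\psi(u)-2(1-\hat u)(v-u)+(\hat v-\hat u)^2 .
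$$

The inequality holds because either $\hat u=1$ or $\hat v-\hat u\le v-u$. Set $u=\sigma_j$ and $v=\sigma_{j-1}$, and integrate. The linear term has integral zero on every $j$-block, so

$$
\int_0^R(\hat\sigma_{j-1}-\hat\sigma_j)^2\le\int_0^R\psi(\sigma_{j-1})-\int_0^R\psi(\sigma_j).
$$

The right-hand sides telescope to at most $R$. By Cauchy–Schwarz, $\sum_j\|\hat\sigma_{j-1}-\hat\sigma_j\|\le\sqrt d\,R$.

Fix a time $t$. By Lemma 4(i), there is at most one $j$ for which the $(j-1)$-block and the $j$-block containing $t$ differ in type. For that $j$ we have $|y_{j-1}-y_j|\le1$ at $t$. For all other $j$ we have $|y_{j-1}-y_j|\le|\hat\sigma_{j-1}-\hat\sigma_j|$ at $t$. Thus $\sum_j\|y_{j-1}-y_j\|\le(\sqrt d+1)R$, and (4) completes the proof. ∎

### B. The Deficit

We now replace the tail classes by their release rate, one class at a time, from the shortest to the longest. Put $\gamma=d/r=r^5$ and $\gamma_j=\gamma+j$. The small extra weight $\gamma$ keeps the errors of the first steps from being amplified.

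Define the *target* $T_j$ and the *deficit* $\Delta_j$ by

$$
T_j=\begin{cases}x&\text{on busy $j$-blocks},\\ \min\{x,\ \mathsf E_jA_j+\gamma_j\}&\text{on ordinary $j$-blocks},\end{cases}
\qquad
\Delta_j=\frac{(T_j-\mathsf E_jW_j-\gamma_j\sigma_j)^+}{\gamma_j}. \tag{5}
$$

Roughly, $T_j$ is the number of cores that would be occupied if each of the first $j$ classes had its nominal number of pending tails. The deficit is the additional release rate needed to supply that much work.

**Lemma 6.** *$\|\Delta_0\|\le2R/r^2$.*

*Proof.* Let $\chi$ be the indicator of idle times. We claim that

$$
W_0+w_0+\gamma\chi\ge T_0-o_0 .
$$

At a busy time, the left side equals $x\ge T_0$. At an idle time, the block is ordinary and $W_0=A_0\ge\mathsf E_0A_0-o_0$. This proves the claim.

Write $\varphi(J)=\int_J\chi$. Averaging the claim over the 0-blocks $J$ gives

$$
\|\Delta_0\|\le\frac{\|w_0\|+\|o_0\|}\gamma+\sum_J\big(\varphi(J)-P(J)\big)^+. \tag{6}
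$$

Call a 0-block $[s,t)$ *early* if $\min_ip_i(s)<h$, and *late* if $\min_ip_i(t)\ge N$. Unfinished rails and pending tails run at all idle times. So the idle time before the last early block is at most $h$, and the idle time after the first late block is at most $h+\ell_d$. Each 0-block contains at most $q_0$ idle time. Early and late blocks therefore contribute at most $2h+\ell_d+2q_0\le5R/b$ to the sum in (6).

In any other block $J=[s,t)$, each rail with $p_i(t)<N+h$ runs for at least $\varphi(J)$ time. Hence it finishes at least $\varphi(J)-1$ vertices in $J$. Lemma 2 gives $P(J)\ge(1-\delta)(\varphi(J)-1)^+$, so the block contributes at most $\delta\varphi(J)+1$. These blocks together contribute at most $\delta R+3R/b$.

Finally, $\|w_0\|\le N\le R$ by (2), and $\|o_0\|\le4R/b$. Therefore

$$
\|\Delta_0\|\le\big(2/\gamma+\delta+8/b\big)R\le2R/r^2. \qquad ∎
$$

**Lemma 7.** *For $1\le j\le d$,*

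$$
\|\Delta_j\|\le\|\Delta_{j-1}\|+\frac{\|e_j\|+(4+3x)R/b}{\gamma}.
$$

*Proof.* We first prove that, at every time,

$$
\mathsf E_{j-1}W_{j-1}+\gamma_{j-1}\sigma_{j-1}+\gamma_j\Delta_{j-1}+e_j\ \ge\ T_j-o_j. \tag{7}
$$

By (5) and $\gamma_j=\gamma_{j-1}+1$, the left side is at least $T_{j-1}+\Delta_{j-1}+e_j$. If $T_{j-1}=x$, then (7) follows from $T_j\le x$.

Otherwise the current $(j-1)$-block is ordinary, as is the $j$-block containing it, and $T_{j-1}=\mathsf E_{j-1}A_{j-1}+\gamma_{j-1}$. Since $W_{j-1}\le A_{j-1}$, definition (5) gives

$$
\Delta_{j-1}\ge(1-\sigma_{j-1})^+=1-y_{j-1}.
$$

Also $e_j\ge y_{j-1}-\mathsf E_{j-1}a_j$. Adding these estimates and using $A_{j-1}=A_j+a_j$, we obtain

$$
T_{j-1}+\Delta_{j-1}+e_j\ge\mathsf E_{j-1}A_j+\gamma_j\ge\mathsf E_jA_j+\gamma_j-o_j\ge T_j-o_j .
$$

This proves (7).

Now average (7) over a $j$-block $J$. By Lemma 4(iii), $\mathsf E_jW_{j-1}\le\mathsf E_jW_j+\sigma_j+x\ell_j/|J|$. Hence, on $J$,

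$$
T_j-\mathsf E_jW_j-\gamma_j\sigma_j\le\gamma_j\mathsf E_j\Delta_{j-1}+\mathsf E_je_j+o_j+\frac{x\ell_j}{|J|}.
$$

The right side is nonnegative, so it also bounds $\gamma_j\Delta_j$. Integrate over $[0,R)$. The last two terms contribute at most $4R/b$ and $3xR/b$, by Lemmas 5 and 4(ii). Dividing by $\gamma_j\ge\gamma$ proves the lemma. ∎

**Lemma 8.** *If $val(I)\le\delta$ and $\mu/r\le m\le r\mu$, then $R(G_I,m)\le(1+22/r)\,LB(G_I,m)$.*

*Proof.* Since $x\le rd$ and $b=rd^2$, we have $d(9+3x)/b\le4$. Lemmas 5–7 give

$$
\|\Delta_d\|\le\frac{2R}{r^2}+\frac{2r^3+6}{r^5}R\le\frac{5R}{r^2}.
$$

Let $\theta=\min\{1,x/\gamma_d\}$. As $A_d=W_d=0$, definition (5) gives $\sigma_d+\Delta_d\ge\theta$. Integrating yields $\theta R\le N+5R/r^2$.

From $x\ge d/r$ and $\gamma_d=(1+1/r)d$ we get $\theta\ge1/(2r)$. Therefore

$$
\Big(1-\frac{10}r\Big)R\le\frac N\theta\le\Big(1+\frac1r\Big)\max\Big\{N,\frac{\mu N}m\Big\}\le\Big(1+\frac1r\Big)LB(G_I,m).
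$$

Finally, $(r+1)/(r-10)\le1+22/r$, and the execution sequence was arbitrary. ∎

### C. The Main Theorem

**Theorem 1.** *For every fixed $\varepsilon\in(0,1)$, the following cases are NP-hard to distinguish for a unit DAG $G$ with $vol(G)\ge len(G)/\varepsilon$.*

- ***Slow:*** *$R^{\mathrm{list}}(G,m)\ge(1-\varepsilon)\,GB(G,m)$ for every $m\ge1$.*
- ***Fast:*** *$R(G,m)\le(1+\varepsilon)\,LB(G,m)$ for every $m\ge1$.*

*Proof.* Choose $r\ge22/\varepsilon$, take $I$ from Lemma 1, and let $G=G_I$. By (3), $vol(G)/len(G)\ge\mu/2\ge1/\varepsilon$.

If $m<\mu/r$ or $m>r\mu$, then (3) shows that the smaller of $len(G)$ and $vol(G)/m$ is at most $2/r$ times the larger. So $GB(G,m)\le(1+2/r)LB(G,m)$, and both inequalities of the theorem follow from (1). Assume from now on that $\mu/r\le m\le r\mu$. In particular, $m\ge K$.

If $val(I)\le\delta$, Lemma 8 gives the fast case.

Suppose instead that $S$ satisfies a fraction at least $1-\delta$ of the constraints. For the first $h$ steps, run the rails outside $S$ and fill all other cores with starters. There are enough starters, since $hm\le r\mu h$. Then continue as in Lemma 3. By (3), the response time is at least

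$$
N+(1-\delta)\frac{\mu N}m\ge\frac{1-r^{-2}}{1+1/r}\Big(len(G)+\frac{vol(G)}m\Big)\ge(1-\varepsilon)\,GB(G,m).
$$

In this work-conserving schedule, every vertex runs for one whole step. It is therefore the list schedule obtained by ordering the vertices by their start times. This gives the slow case. ∎

The slow case uses only non-preemptive list schedules at full WCET, while the fast case allows preemption and early completion. Theorem 1 thus holds whether or not the model permits either feature.

## VI. The Optimality of the Classic Bounds

### A. Response Time Bounds

A *response time bound* is a function $B$ with $B(G,m)\ge R(G,m)$. For a rational $\kappa\ge1$, it has *ratio $\rho$ at augmentation $\kappa$* if

$$
B(G,\lceil\kappa m\rceil)\le\rho\,R(G,m)\quad\text{for all }G\text{ and }m.
$$

The case $\kappa=1$ is the usual approximation ratio.

A *witness bound* has the form $B(G,m)=\min_wf(G,m,w)$. Here $w$ ranges over strings of polynomial length, and $f$ is computable in polynomial time. Finding the best $w$ may take exponential time. The multi-path bound has this form, with a list of paths as the witness.

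**Theorem 2.** *Fix $\kappa\ge1$. Graham's bound has ratio $1+1/\kappa$ at augmentation $\kappa$. No polynomial-time bound has a smaller constant ratio unless P = NP, and no witness bound has one unless NP = coNP. Both statements hold already for unit DAGs.*

*Proof.* The first claim follows from

$$
GB(G,\lceil\kappa m\rceil)\le len(G)+\frac{vol(G)}{\kappa m}\le(1+1/\kappa)\,LB(G,m).
$$

Let $B$ have ratio $\rho<1+1/\kappa$. Take $G$ from Theorem 1, and let $m=\lceil vol(G)/len(G)\rceil\ge1/\varepsilon$. In the fast case, $B(G,\lceil\kappa m\rceil)\le\rho(1+\varepsilon)len(G)$. In the slow case,

$$
B(G,\lceil\kappa m\rceil)\ge(1-\varepsilon)\Big(1+\frac{m-2}{\kappa m+1}\Big)len(G).
$$

For sufficiently small $\varepsilon$, the second value exceeds the first. Computing $B$ then decides satisfiability. If $B$ is a witness bound, a best witness in the fast case is a short certificate of unsatisfiability. ∎

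For the multi-path bound of [5], no complexity assumption is needed. That bound is the minimum of

$$
len(G)+\frac{vol(G)-\sum_{i=0}^klen(\lambda_i)}{m-k}
$$

over $k<m$ and disjoint chains $\lambda_0,\dots,\lambda_k$ of the precedence order. A chain of $G_I$ meets at most one tail, so these chains cover tail volume at most $m\ell_d$. The bound is therefore at least

$$
N+\mu N/m-\ell_d\ge(1-2/r)\,GB(G_I,m)
$$

for every $m$. This holds even when $G_I$ is fast, for example when $I$ comes from a large complete graph in Example 2.

### B. Core Allocation

For a deadline $D\ge len(G)$, let $m^*$ be the least $m$ with $R(G,m)\le D$. When $vol(G)$ and $D$ both exceed $len(G)$, the federated formula [7] allocates

$$
m_F=\Big\lceil\frac{vol(G)-len(G)}{D-len(G)}\Big\rceil
$$

cores, which suffice by (1).

**Theorem 3.** *Fix a rational $\lambda>1$, and consider tasks with $D\ge\lambda\,len(G)$. Then $m_F\le\lceil\frac\lambda{\lambda-1}m^*\rceil$. Approximating $m^*$ within any constant smaller than $\frac\lambda{\lambda-1}$ is NP-hard, even for unit DAGs.*

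*Proof.* The first claim follows from $m^*\ge vol(G)/D$ and $D-len(G)\ge(1-1/\lambda)D$.

For the second, take $G$ from Theorem 1 with $\varepsilon\le\lambda-1$. Put $D=\lambda\,len(G)$ and $X=vol(G)/len(G)\ge1/\varepsilon$. The fast and slow cases give, respectively,

$$
m^*\le\frac{(1+\varepsilon)X}\lambda+1\qquad\text{and}\qquad m^*\ge\frac{X-1}{\lambda/(1-\varepsilon)-1}.
$$

As $\varepsilon\to0$, the ratio of the second value to the first tends to $\lambda/(\lambda-1)$, uniformly in $X\ge1/\varepsilon$. ∎

When the slack is not bounded below, the hardness becomes polynomial. The next proof uses the fact that vertices may finish early.

**Theorem 4.** *For every fixed $\varepsilon\in(0,1/3)$, approximating $m^*$ within $|V|^{1/3-\varepsilon}$ is NP-hard, even for unit DAGs.*

*Proof.* We may assume that $\varepsilon$ is rational. By [17], [18], it is NP-hard to distinguish $n$-vertex graphs with independence number at least $n^{1-\varepsilon}$ from those with independence number at most $n^\varepsilon$. We may take $n$ large.

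Use the instance of Example 2. Apply Definition 2 with $h=n$, $N=n^2$ and one tail of length 1 at each $(\alpha,k)$. Then $2n^3\le|V|\le3n^3$, and Lemma 3 applies with $\mu=n$ and $\ell=1$. Put $s=\lceil n^\varepsilon\rceil$ and $D=n^2+6ns$.

**Large independence number.** Let $S$ be an independent set with $|S|\ge n^{1-\varepsilon}$. If $m<n$, then $vol(G)/m>2n^2\ge D$. If $m\ge n$, give zero execution time to the first $h$ vertices of each rail outside $S$. Lemma 3 yields $R(G,m)\ge n^2+|S|n^2/m$. Hence

$$
m^*\ge\frac{|S|\,n}{6s}\ge\frac{n^{2-2\varepsilon}}{12}.
$$

**Small independence number.** Now $val(I)\le s/n$. Consider any execution sequence on $5n$ cores. Divide it into periods $1,\dots,z$. Each period but the last ends when one further unit of idle time has accumulated, and the last contains less than one unit. Let $P_k$ be the increase of $P$ in period $k$, including completions at its right endpoint. Completions at time 0 belong to period 1. Put $P_0=0$, and note that $\sum_kP_k=N$.

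A tail finishes within one unit of idle time after its release. So at most $n(P_{k-1}+P_k)$ tails run in period $k$. At a busy time, at least $4n$ tails run. The busy time in period $k$ is therefore zero if $P_{k-1}+P_k<4$, and at most $(P_{k-1}+P_k)/4$ otherwise. In both cases it is at most

$$
\tfrac12(P_{k-1}-1)^++\tfrac12(P_k-1)^+ .
$$

Adding the idle time, the response time is at most

$$
z+\sum_{k=1}^z(P_k-1)^+=N+\sum_{k=1}^z(1-P_k)^+ .
$$

Every unfinished rail advances in each period but the last. So at most $h$ periods start with minimum progress below $h$, and at most $h+3$ periods end with minimum progress at least $N$. There are at most $N$ other periods, and Lemma 2 gives $P_k\ge1-s/n$ for each of them. The response time is thus at most $N+2h+3+ns\le D$, and $m^*\le5n$.

The two cases differ by a factor of at least $n^{1-2\varepsilon}/60$. For large $n$, this exceeds $|V|^{1/3-\varepsilon}$. ∎

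### C. Given Priorities and Conditional Tasks

The factor of 2 persists when the scheduler has no freedom. A conditional DAG [8], [9] contains if-then-else constructs, each of which executes exactly one of its branches.

**Theorem 5.** *Let the input contain $m$ and a total priority order on the vertices, used by a preemptive or a non-preemptive priority scheduler. For every fixed $\varepsilon\in(0,1)$, it is NP-hard to approximate within $2-\varepsilon$ the largest response time*

*(i) of a unit DAG, over all execution times in $[0,1]$;*

*(ii) of a conditional DAG with fixed execution times in $\{0,1\}$, over all choices of branches.*

*Proof.* (i) Take $G_I$ without its starters, and let $m=\mu$. Partition the tails into bundles of $K$ tails that have the same length and the same position $(\alpha,k)$. Give the vertices of each bundle consecutive priorities, and place all tails above all rails.

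Suppose $val(I)\le\delta$. Every resulting schedule is an execution sequence of $G_I$ in which the starters take zero time. By Lemma 8 and (3), its response time is at most $(1+22/r)(1+1/r)N$.

Suppose $S$ satisfies a fraction at least $1-\delta$ of the constraints. Give time 0 to the first $h$ vertices of each rail outside $S$, and time 1 to all other vertices. All events occur at integer times, so there is no preemption. Since $K$ divides $m$, the scheduler always selects whole bundles, and the tails of a bundle stay in step. At each step, either $m$ tails run, or at most $m-K$ tails are pending and every unfinished rail runs. This is the schedule of Lemma 3, so it takes at least $(2-\delta)N$. Taking $r$ large proves (i).

(ii) Replace each of the first $h$ vertices of every rail by a construct with two one-vertex branches, of times 0 and 1. The entry and exit of the construct take time 0 and inherit the incoming and outgoing edges, respectively. The unit branch inherits the priority. All zero-time vertices receive the highest priorities, so they finish as soon as they are eligible. Choosing branches now amounts to choosing execution times in $\{0,1\}$ for the replaced vertices, and both estimates from (i) apply. ∎

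The factor 2 is achievable in both settings, by (1) and by [8], [9], so Theorem 5 is tight.

## VII. Conclusion

This paper determines the best constant approximation ratio of a polynomial-time response time bound for DAG tasks, assuming P ≠ NP and with the number of cores part of the input. It is NP-hard to distinguish tasks that nearly attain Graham's bound on every core count from tasks whose work-conserving schedules are all nearly optimal on every core count. Graham's bound therefore has the optimal ratio under every constant core augmentation. Up to rounding, the federated formula has the optimal ratio for every fixed relative slack.

These are worst-case statements. The hard instances use many cores, and their size grows very rapidly with $1/\varepsilon$. They say nothing about a fixed small platform, and they are consistent with the gains that multi-path bounds show in experiments. A better guaranteed ratio has to come from restricting the tasks or the platform, or from designing the scheduler together with its analysis.
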